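\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\bf E}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cQ{{\cal Q}}
\def\Poi{{\rm Poi}}
\def\pay{{\rm pay}}

\title{\Large Online welfare maximization with diminishing returns:\\ The optimal ratio is a decoupling constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal competitive ratio of online welfare maximization for every class of valuations obtained by taking sums of functions with diminishing returns on multisets. The ratio is the best constant in a decoupling inequality for those functions. No randomized algorithm does better, even with unlimited computation, and for each finite family of functions a polynomial-time algorithm comes within $\epsilon$ of it. For a finite family of bounded functions, the ratio is $1/2$ exactly when one of them restricts to coverage. For $\ell$-multi-coverage it is $1-(1+1/\ell)^{-\ell}$. An analogous characterization holds for online constraint satisfaction with an arbitrary payoff function and unrestricted domains.
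\end{abstract}

\section{Introduction}

In online welfare maximization, items are revealed one at a time, and each must be given immediately and irrevocably to one of several agents. The objective is the sum of the agents' values. For monotone submodular valuations, the greedy algorithm earns half of the offline optimum \cite{FNW78,LLN06}. Kapralov, Post and Vondr\'ak \cite{KPV13} showed that, unless $NP=RP$, no polynomial-time algorithm improves on this for coverage valuations. Their proof compounds two losses, one caused by the unknown future and the other by computational hardness. They also proposed \emph{diminishing returns on multisets} as the right extension of submodularity to repeated items. More recently, Udwani and Wajc \cite{UW26} devised coverage constructions for this problem that lend themselves to information-theoretic bounds (see the account in \cite{ABH26}). We claim no priority for the case of plain coverage.

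Other classes of valuations allow better ratios, and these have mostly been studied one at a time. The optimal ratio is $1-1/e$ for matching \cite{KVV90} and for budgets with small bids \cite{MSVV05}. It exceeds $1/2$ for edge-weighted matching \cite{FHTZ20} and for budgets with arbitrary bids \cite{HZZ20}. More systematic results are known when items are divisible. Devanur and Jain \cite{DJ12} found the optimal ratio for each concave function of one variable, and Patton \cite{Pat25} obtained $1-1/e$ for all concave objectives with diminishing returns. Offline, Barman, Fawzi and Ferm\'e \cite{BFF21} found the approximation threshold for maximizing sums of a sublinear concave function of a count.

For indivisible items arriving online, three questions remain. What is the optimal ratio for a given class? Does it depend on the computation that the algorithm may use? And is coverage the only obstacle to beating $1/2$?

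We study these questions for classes built in the same way as coverage. Fix a monotone function $f:\ZZ_+^d\to\RR_+$ with diminishing returns. A valuation is a weighted sum of copies of $f$, and each copy either assigns an item one of $d$ types or ignores it. Coverage is the case $f(a)=\min\{a,1\}$. Other choices give multi-coverage, probabilistic coverage, sums of budget-additive functions, nested budgets, the sum of the $\ell$ best items, and log-determinants.

\paragraph{Our results.}
To each $f$ we attach a number $\kappa(f)\in[1/2,1]$. It is the best constant in an inequality that compares $f$ on a random multiset with $f$ on a Poisson sample drawn from sequential forecasts of that multiset.
\begin{itemize}
\item No randomized online algorithm has a ratio above $\kappa(f)$ for sums of $f$. This uses no complexity assumption (Section~\ref{sec:hard}).
\item For each fixed $f$, or finite family of such functions, a polynomial-time algorithm comes within $\epsilon$ of this bound, even against a compact LP relaxation. So neither unlimited computation nor a stronger relaxation improves the ratio (Section~\ref{sec:alg}).
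\item For bounded $f$, we have $\kappa(f)=1/2$ if and only if $f$ restricted to some type is a positive multiple of $\min\{a,1\}$. For $d=1$ we give a variational formula. For $\ell$-multi-coverage, and for sums of budget-additive functions with bids at most $1/\ell$ of the budget, the optimal ratio is $1-(1+1/\ell)^{-\ell}$ (Section~\ref{sec:eval}).
\item For online constraint satisfaction with \emph{any} nonnegative payoff function and unrestricted domains, the optimal ratio is again a decoupling constant, and it can be approached in polynomial time (Section~\ref{sec:csp}).
\end{itemize}
These results are in the spirit of Raghavendra's theorem for offline constraint satisfaction \cite{Rag08}, with one optimal algorithm for a whole family of problems, but here the hardness is unconditional. Closure under sums is essential to it. If each agent has just one budget-additive term, for example, our algorithm still applies but our hardness result does not.

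\paragraph{Our techniques.}
The closest earlier work is that of Kesselheim, Molinaro, Patton and Singla \cite{KMPS26}. They pass by minimax to a known input distribution and follow the posterior expectation of the offline optimum. With independent rounding, their principle leads to $\kappa(f)$, and the existence of an inefficient algorithm with this ratio should be credited to it. Our contributions are the converse, for every $f$, and an efficient algorithm.

The converse is the main difficulty. An algorithm need not follow the posterior, and it may correlate its decisions. Correlation does help for matching, and it can be expected to help whenever the Poisson extension of $f$ is not concave. We remove this advantage with a tree of hidden labels that is revealed from the leaves upward. Offline, the choices on the tree can be made consistent. Online, the choice at a node can agree with almost none of the earlier choices below it. Agents are related by cyclic shifts, as in \cite{KPV13}. An algorithm can also vary over time the number of items that an agent receives. We neutralize this with a random choice of time scale, an idea from selective prediction \cite{Dru13,QV19}.

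The algorithm is a primal-dual auction in the tradition of \cite{BJN07,DJ12,Pat25}. We obtain its bids from a linear system whose Farkas alternative would violate the decoupling inequality.

\section{Sums of functions with diminishing returns}
\label{sec:model}

\paragraph{Base functions.}
Write $|x|$ for the $\ell_1$ norm, $\cE=\{0,e_1,\ldots,e_d\}$, and $\Delta_tf(a)=f(a+e_t)-f(a)$. A \emph{base function} is a nonzero function $f:\ZZ_+^d\to\RR_+$ with $f(0)=0$ that is monotone and has diminishing returns:
$$\Delta_tf(a)\ge\Delta_tf(a')\ge0\qquad\mbox{whenever } a\le a'.$$
Its coordinates are called \emph{types}. Put $\Lambda=\max_tf(e_t)$.

\paragraph{Online welfare maximization.}
Let $\cF$ be a family of base functions, possibly of different dimensions. Agent $i$ has a finite set $U_i$ of \emph{elements}, and her $\cF$-valuation is
$$w_i(S)=\sum_{u\in U_i}c_u\,f_u\Big(\sum_{j\in S}a_{uj}\Big),\qquad c_u\ge0,\quad f_u\in\cF,\quad a_{uj}\in\cE.$$
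The sets $U_i$ are disjoint, with union $U$. The algorithm knows in advance the elements, their weights and functions, and the number $m$ of items. The vectors $a_{uj}$ are revealed when item $j$ arrives. The adversary is oblivious. An algorithm is $c$-competitive if its expected welfare is at least $c\cdot OPT$ on every instance.

\paragraph{The linear program.}
With $o$ ranging over the nonnegative integer vectors with $|o|\le m$, the optimum is bounded by
\begin{align*}
LP=\max\ &\sum_{u,o}c_uz_{uo}f_u(o):\\
&\forall j:\ \sum_iy_{ij}\le1;\\
&\forall i,\ \forall u\in U_i:\ \sum_oz_{uo}=1,\quad \sum_oz_{uo}\,o\le\sum_jy_{ij}a_{uj};\\
&y,z\ge0.
\end{align*}

\paragraph{The decoupling constant.}
For $x\in\RR_+^d$, let $\Poi(x)$ have independent Poisson coordinates with means $x_t$. The \emph{Poisson extension} of $f$ is $F(x)=\E f(\Poi(x))$. Its derivatives $\partial_tF(x)=\E\Delta_tf(\Poi(x))$ lie in $[0,\Lambda]$ and are nonincreasing in $x$. So $F$ is monotone, $\Lambda$-Lipschitz, and concave along nonnegative directions. It need not be concave: for $f(a)=\min\{a_1+2a_2,2\}$ its Hessian at $0$ is indefinite.

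\begin{definition}
A \emph{scenario} consists of a finite probability space, a filtration $\cH_1\subseteq\cdots\subseteq\cH_T$, and random vectors $Y_1,\ldots,Y_T\in\ZZ_+^d$, which need not be adapted. Its \emph{forecasts} are $q_r=\E[Y_r\mid\cH_r]$. With $X=\sum_rq_r$ and $Y=\sum_rY_r$, define
$$\kappa(f)=\inf\frac{\E F(X)}{\E f(Y)},\qquad \kappa(\cF)=\inf_{f\in\cF}\kappa(f),$$
where the first infimum is over scenarios with $\E f(Y)>0$.
\end{definition}

One may think of $Y_r$ as what an element receives in the optimum at time $r$, and of $\cH_r$ as what is known at that time. Sampling from the forecasts is a Poisson version of the decoupled tangent sequence of probability theory \cite{dlPG99}. A constant $Y=e_t$ shows that $\kappa(f)\le1$. Our two main theorems follow.

\begin{theorem}
\label{thm:hard}
For every base function $f$ and every $\epsilon>0$, no randomized online algorithm is $(\kappa(f)+\epsilon)$-competitive for $\{f\}$-valuations.
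\end{theorem}

\begin{theorem}
\label{thm:alg}
For every family $\cF$ and every $\epsilon>0$, there is an online algorithm for $\cF$-valuations with expected welfare at least $(\kappa(\cF)-\epsilon)LP$. If $\cF$ is a fixed finite family of polynomial-time computable functions, it runs in time polynomial in the size of the instance and $1/\epsilon$.
\end{theorem}

Thus the optimal competitive ratio for $\cF$-valuations is exactly $\kappa(\cF)$. We need two elementary lemmas.

\begin{lemma}
\label{lem:poisson}
Let $W_1,\ldots,W_T\in\ZZ_+^d$ be random vectors with finite support, let $W=\sum_rW_r$, and suppose that $\E[W_r\mid W_{r+1},\ldots,W_T]$ is a constant $x_r$ for each $r$. Then
$$\E f(W)\le F\Big(\sum_rx_r\Big)+\Lambda\sum_r|x_r|^2.$$
If every $W_r$ takes values in $\cE$, then also $\E f(W)\ge F(\sum_rx_r)$.
\end{lemma}

\begin{proof}
Fix $a$ and a random vector $V\in\ZZ_+^d$ with mean $x$. Let $L=\sum_tx_t\Delta_tf(a)\le\Lambda|x|$. By diminishing returns, $\E f(a+V)-f(a)\le L$, with equality if $V\in\cE$. Since $\Pr[\Poi(x)=e_t]=x_te^{-|x|}$, we also have
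$$L-\Lambda|x|^2\le e^{-|x|}L\le\E f(a+\Poi(x))-f(a)\le L.$$
Now replace $W_1,W_2,\ldots$, in this order, by independent Poisson vectors, each time conditioning on the other summands.
\end{proof}

\begin{lemma}
\label{lem:linear}
We can write $f(a)=\alpha\cdot a+f_0(a)$, where $\alpha\ge0$, the function $f_0$ is a base function or zero, and for every $\delta>0$ there is a $C$ with $f_0(a)\le\delta|a|+C$ for all $a$.
\end{lemma}

\begin{proof}
Let $\alpha_t=\lim_kf(ke_t)/k$. Since $k\Delta_tf(a)\ge f(a+ke_t)-f(a)\ge f(ke_t)-f(a)$, we have $\Delta_tf(a)\ge\alpha_t$. So $f_0$ is monotone and has diminishing returns. Finally, $f_0(a)\le\sum_tf_0(a_te_t)$ and $f_0(ke_t)=o(k)$.
\end{proof}

\section{Hardness of online welfare maximization}
\label{sec:hard}

This section proves Theorem~\ref{thm:hard}. Write $\kappa=\kappa(f)$.

\paragraph{Our approach.}
Each element will run its own copy of a nearly worst scenario. Offline it receives $Y$. Online, it can receive essentially no more than independent samples from the forecasts.

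\subsection{Sparse scenarios and schedules}

A scenario is \emph{uniform} if its outcome is a uniformly random $\xi\in\ZZ_B^T$ for some $B$, and $\cH_r$ is generated by $\xi_1,\ldots,\xi_{r-1}$. Here $\ZZ_B$ denotes the integers modulo $B$. A scenario is \emph{$p$-sparse} if $Y_r\in\cE$ and $|q_r|\le p$ always hold.

\begin{lemma}
\label{lem:sparse}
For every $\epsilon>0$ there are $\mu,\rho>0$ such that, for every $p\in(0,1)$, some $p$-sparse uniform scenario with $T\ge2$ satisfies
$$\E|X|\le\mu,\qquad\E f(Y)\ge\rho,\qquad\E F(X)\le(\kappa+\epsilon)\E f(Y).$$
\end{lemma}

\begin{proof}
Start with a scenario whose ratio is below $\kappa+\epsilon$. Put $\mu=\E|X|+1$ and $\rho=\E f(Y)/2$. Write each $Y_r$ as a sum of $L$ vectors from $\cE$, for a common $L$. Let $N_r\ge1$ be independent geometric variables with parameter $p/2$, independent of the scenario.

Replace step $r$ by $K$ \emph{trials} of $L$ steps each. The steps of trial $k$ carry the $L$ summands of $Y_r$ if $N_r=k$, and carry zero otherwise. The information during a trial is $\cH_r$ together with the events $\{N_{r'}=k'\}$ for all earlier trials $(r',k')$.

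Each new forecast has norm at most $p/2$, and those replacing step $r$ add up to $\frac p2\min\{N_r,K\}\,q_r$. The multipliers $\frac p2\min\{N_r,K\}$ are independent and have mean at most $1$. Applying Jensen's inequality to one of them at a time shows that $\E F(X)$ does not increase, and neither does $\E|X|$. As $K\to\infty$, the new value of $\E f(Y)$ tends to the old one. Fix a large $K$.

Add an initial step that carries zero and has trivial information. The atoms of the filtration, followed by the outcomes, now form a finite tree. All quantities in the lemma are continuous in its branching probabilities. Perturb these to positive multiples of $1/B$, and use $\xi_r$ to generate the $r$-th branching.
\end{proof}

\paragraph{Schedules.}
Let $H=T^K$. Choose $k\in\{0,\ldots,K-1\}$ uniformly, cut $[H]$ into $T^k$ equal intervals, and choose one of them, $I$, uniformly. Cut $I$ into equal intervals $I_1<\cdots<I_T$, and choose $\tau_r\in I_r$ uniformly and independently. We call $s=(\tau_1,\ldots,\tau_T)$ a \emph{schedule}. The next lemma adapts the argument of \cite{Dru13,QV19} to unbounded sequences.

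\begin{lemma}
\label{lem:schedule}
Fix $\lambda_1,\ldots,\lambda_H\ge0$, and let $M$ and $M_r$ be the averages of $\lambda$ on $I$ and $I_r$. For $R>0$ and $0<\delta\le1$,
$$\Pr[M\le R\mbox{ and }M_r>M+\delta\mbox{ for some }r]\le\frac{3Te^R}{\delta^2K}.$$
\end{lemma}

\begin{proof}
Descend at random through the $T$-ary hierarchy of intervals, and let $\beta_k$ be the average of $\lambda$ on the interval at depth $k$. This is a nonnegative martingale. With $y_k=\beta_{k+1}-\beta_k$,
$$\sum_{k<K}\E\big[e^{-\beta_k}(e^{-y_k}-1+y_k)\big]=\E e^{-\beta_K}-e^{-\beta_0}\le1.$$
The expression in brackets is nonnegative, and it is at least $e^{-R}\delta^2/3$ when $\beta_k\le R$ and $y_k>\delta$. For a random $k$, this event therefore has probability at most $3e^R/(\delta^2K)$. The descent enters each child with probability $1/T$, which gives the bound.
\end{proof}

\subsection{The hard instances}

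Take a uniform scenario from Lemma~\ref{lem:sparse}, and regard $Y_r$ and $q_r$ as functions of $\xi$. The parameters will be fixed at the end. Let $G=\ZZ_B^H$. Let $G_\tau$ be the subgroup of vectors that vanish in the coordinates below $\tau$, with $G_0=G$. For $g\in G$, write $g^{\ge\tau}\in G_\tau$ for the result of zeroing those coordinates. For a schedule $s$, write $g|_s=(g_{\tau_1},\ldots,g_{\tau_T})$.

Take a complete $D$-ary tree with its leaves at level $0$ and its root at level $H+1$. Each node $v$ other than the root gets an independent uniform label $\sigma_v\in G$.
\begin{itemize}
\item There is one agent for each $i\in G$. She has an element $(u,s)$ for each leaf $u$ and schedule $s$. Its weight is $\Pr[s]$ divided by the number of leaves.
\item There is an item $(v,z)$ for each node $v$ at levels $1,\ldots,H$ and each $z\in G$. Items arrive in increasing order of level.
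\item If $v$ is the ancestor of $u$ at level $\tau_r$, then item $(v,z)$ contributes
\begin{equation}
\label{eq:item}
Y_r\Big(\big(\sigma_u+i+(z-\sigma_v-i)^{\ge\tau_r}\big)\big|_s\Big)
\end{equation}
to element $(u,s)$ of agent $i$. All other contributions are zero.
\end{itemize}

\begin{claim}
\label{cl:opt}
For all labels, $OPT\ge|G|\,\E f(Y)$.
\end{claim}

\begin{proof}
Give $(v,\sigma_v+i)$ to agent $i$, for all $v$ and $i$. Her element $(u,s)$ receives $Y((\sigma_u+i)|_s)$. As $i$ ranges over $G$, the argument of $Y$ is uniformly distributed.
\end{proof}

Let $\cG_\tau$ be generated by the vectors $\sigma_u-\sigma_v^{\ge\tau'}$, where $u$ is a leaf and $v$ is its ancestor at a level $\tau'$ with $1\le\tau'\le\tau$. By \eqref{eq:item}, $\cG_\tau$ determines the entire input through level $\tau$. Note that $\cG_0$ is trivial.

\begin{claim}
\label{cl:hidden}
Given $\cG_\tau$, the vectors $\sigma_v^{\ge\tau}$ of the nodes $v$ at level $\tau$ are independent and uniform in $G_\tau$.
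\end{claim}

\begin{proof}
For each such $v$, pick any $g_v\in G_\tau$ and add it to the labels of $v$ and all its descendants. This preserves the distribution of the labels. It fixes every generator of $\cG_\tau$, because $G_\tau\subseteq G_{\tau'}$ for $\tau'\le\tau$. And it shifts $\sigma_v^{\ge\tau}$ by $g_v$.
\end{proof}

\subsection{Analysis of an online algorithm}

Fix a deterministic algorithm and an agent $i$. For a node $v$ at level $\tau\in[H]$, let $Z_v$ be the set of $z$ for which $(v,z)$ is given to $i$. This set is $\cG_\tau$-measurable. Define the multiset of \emph{offsets}
$$Q_v=\{(z-\sigma_v-i)^{\ge\tau}:z\in Z_v\},$$
and for a leaf define $Q_u=\sigma_u+i$. Let $\nu$ be the distribution of $(Q_{v_0},\ldots,Q_{v_H})$ along the path $v_0,\ldots,v_H$ from a uniformly random leaf. It is a random probability vector on a finite set $\Omega$ that does not depend on $D$. By \eqref{eq:item}, the value of agent $i$ is the $\nu$-average of
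$$\Psi(\sigma,Q_1,\ldots,Q_H)=\E_s\,f\Big(\sum_{r=1}^T\sum_{g\in Q_{\tau_r}}Y_r\big((\sigma+g)|_s\big)\Big).$$

Let $\Pi$ be the linear operator on distributions that translates each level-$\tau$ entry by an independent uniform member of $G_\tau$. The next claim says that the algorithm cannot align its offsets across levels.

\begin{claim}
\label{cl:mix}
$\E|\nu-\Pi\nu|\le(H+1)\sqrt{|\Omega|/D}$.
\end{claim}

\begin{proof}
For a node $v$ at level $\tau+1$, let $\nu_v$ be the distribution of $(Q_{v_0},\ldots,Q_{v_\tau})$ for a uniformly random leaf below $v$. For a leaf, let it be the point mass on the empty tuple. Let $c$ range over the children of $v$, and let $\delta_c$ be the point mass at $Q_c$. Then $\nu_v=\frac1D\sum_c\nu_c\otimes\delta_c$, so
$$\nu_v-\Pi\nu_v=\frac1D\sum_c(\nu_c-\Pi\nu_c)\otimes\delta_c+\frac1D\sum_c\Pi\nu_c\otimes(\delta_c-\Pi\delta_c).$$
The first term has norm at most the average of $|\nu_c-\Pi\nu_c|$.

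For the second term, condition on $\cG_\tau$. Since $\Pi$ forgets translations, $\Pi\nu_c$ and $\Pi\delta_c$ depend only on sets $Z_w$ at levels at most $\tau$, so they are now fixed. By Claim~\ref{cl:hidden}, the $Q_c$ are independent with distributions $\Pi\delta_c$. The $D$ summands are therefore independent, have mean zero, and have expected squared Euclidean norm at most $1$. By Cauchy--Schwarz, their average has expected $\ell_1$ norm at most $\sqrt{|\Omega|/D}$. The claim follows by induction on the level.
\end{proof}

The function $\Psi$ is bounded independently of $D$. So, with an error that tends to zero as $D\to\infty$ uniformly over algorithms, we may replace $\nu$ by $\Pi\nu$. We also average over the labels and over a uniformly random agent. The expected welfare per agent then becomes $\E\Psi$ in the following \emph{ideal experiment}.
\begin{enumerate}
\item Multisets in $G_1,\ldots,G_H$, with sizes $\lambda_1,\ldots,\lambda_H$, are drawn from some joint distribution. We call them \emph{shapes}. We have $\E\lambda_\tau\le1$, since each node has as many items as there are agents.
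\item The shapes are translated independently and uniformly to give $Q_1,\ldots,Q_H$, and $\sigma$ is drawn independently and uniformly.
\end{enumerate}

\begin{claim}
\label{cl:ideal}
Let $0<\delta\le1$, let $C$ be as in Lemma~\ref{lem:linear}, let $R>0$, and suppose that $K\ge3RTe^R/\delta^2$. In the ideal experiment,
$$\E\Psi\le\E F(X)+(1+\Lambda)\delta\mu+2C/R+\Lambda(R+1)^2p\mu.$$
\end{claim}

\begin{proof}
Draw the schedule $s$ independently, and put $\xi=\sigma|_s$. This vector is uniform and independent of the shapes, the translations, $I$ and $s$. We have $\E\Psi=\E f(W)$, where
$$W=\sum_rW_r,\qquad W_r=\sum_{g\in Q_{\tau_r}}Y_r(\xi+g|_s).$$
Condition on the shapes, on $I$ and on $\xi$. The vectors $W_{r+1},\ldots,W_T$ depend only on $\tau_{r+1},\ldots,\tau_T$ and the translations at those levels. Fix these as well, and then fix $\tau_r$. Each member $g$ of $Q_{\tau_r}$ is uniform in $G_{\tau_r}$. So $\xi+g|_s$ agrees with $\xi$ in its first $r-1$ coordinates and is uniform in the others, and $Y_r(\xi+g|_s)$ has mean $q_r(\xi)$. Averaging over $\tau_r\in I_r$ gives
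\begin{equation}
\label{eq:mean}
\E[W_r\mid W_{r+1},\ldots,W_T,\mbox{ shapes},I,\xi]=M_r\,q_r(\xi),
\end{equation}
with $M$ and $M_r$ as in Lemma~\ref{lem:schedule}. These averages have expectation at most $1$ and are independent of $\xi$. In particular, $\E W\le\E X$ coordinatewise.

Write $f(a)=\alpha\cdot a+f_0(a)$ as in Lemma~\ref{lem:linear}, and let $F_0$ be the Poisson extension of $f_0$. The linear part contributes at most $\E[\alpha\cdot X]$. Call the pair (shapes, $I$) \emph{good} if $M\le R$ and $M_r\le M+\delta$ for all $r$. By Markov's inequality and Lemma~\ref{lem:schedule}, it is bad with probability at most $2/R$. Bad pairs thus contribute at most $\delta\mu+2C/R$ to $\E f_0(W)$.

For a good pair, \eqref{eq:mean}, Lemma~\ref{lem:poisson} and sparsity bound the conditional expectation of $f_0(W)$ by
$$F_0((M+\delta)X)+\Lambda(R+1)^2p|X|.$$
This bound is nonnegative, so we may average it over all pairs. Since $F_0$ is monotone and concave along the ray through $X$, and $M$ is independent of $X$,
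$$\E F_0((M+\delta)X)\le\E F_0((1+\delta)X)\le\E F_0(X)+\Lambda\delta\mu.$$
Adding the three contributions and using $F(x)=\alpha\cdot x+F_0(x)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\mu$ and $\rho$ from Lemma~\ref{lem:sparse}. Choose $\delta$, which determines $C$, then $R$, and then $p$, so that the error terms of Claim~\ref{cl:ideal} total at most $\epsilon\rho$. Take the scenario for this $p$, which determines $T$ and $B$. Choose $K$ as in Claim~\ref{cl:ideal}. Finally, choose $D$ so that passing to the ideal experiment costs at most $\epsilon\rho$ per agent.

Every deterministic algorithm now has expected welfare at most $(\kappa+3\epsilon)|G|\,\E f(Y)$ over the random labels. By averaging, every randomized algorithm obeys the same bound for some fixed choice of labels. Claim~\ref{cl:opt} completes the proof, since $\epsilon$ is arbitrary.
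\end{proof}

\section{An optimal online algorithm}
\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. A type with $f(e_t)=0$ has no effect on $f$, so we delete such types.

\subsection{Bids for one element}

Items will be divided into $N$ pieces of size $\eta=1/N$. The \emph{history} of an element is a word $h=h_1h_2\cdots$ over $[d]$, of length $|h|\le mN$, listing the types of the pieces it has won. Write $h_{<r}$ for its prefix of length $r-1$. A \emph{bid rule} assigns a vector $b(h)\in\RR_+^d$ to each history. Put
$$x(h)=\eta\sum_{r=1}^{|h|}e_{h_r},\qquad\pay(h)=\eta\sum_{r=1}^{|h|}b_{h_r}(h_{<r}).$$
The rule is \emph{decreasing} if extending a history never raises a bid.

\begin{lemma}
\label{lem:bids}
If $\Lambda\sqrt{dm\eta}\le\delta$, there is a decreasing rule with bids in $[0,\Lambda]$ such that, for all histories $h$ and all $o\in\ZZ_+^d$ with $|o|\le m$,
\begin{equation}
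\label{eq:bids}
F(x(h))-\pay(h)+o\cdot b(h)\ge\kappa(f)f(o)-\delta.
\end{equation}
\end{lemma}

\begin{proof}
Consider the following finite linear system in the variables $b(h)\ge0$. For each history $h$ and all $Y_1,\ldots,Y_{|h|+1}\in\ZZ_+^d$ whose sum $Y$ has $|Y|\le m$, require
\begin{equation}
\label{eq:system}
F(x(h))-\pay(h)+\sum_rY_r\cdot b(h_{<r})\ge\kappa(f)f(Y)-\delta.
\end{equation}
Suppose it is infeasible. By Farkas' lemma, there is a probability distribution on the constraints under which each variable has a nonpositive average coefficient and
\begin{equation}
\label{eq:farkas}
\E F(x(h))<\kappa(f)\E f(Y)-\delta.
\end{equation}
Pad $h$ with blanks, set $e_{\rm blank}=0$, and set $Y_r=0$ for $r>|h|+1$. Letting $\cH_r$ be generated by $h_{<r}$ gives a scenario. The condition on the coefficients says exactly that
$$q_r=\E[Y_r\mid\cH_r]\le\eta\,\E[e_{h_r}\mid\cH_r].$$
Let $\bar X\ge X$ be the sum of the right-hand sides. Then $x(h)-\bar X$ is a sum of $mN$ martingale differences, each of expected squared Euclidean norm at most $\eta^2$. Hence $\E|x(h)-\bar X|\le\sqrt{dm\eta}$, and
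$$\E F(x(h))\ge\E F(\bar X)-\delta\ge\E F(X)-\delta\ge\kappa(f)\E f(Y)-\delta.$$
This contradicts \eqref{eq:farkas}, so \eqref{eq:system} has a solution.

Replace $b_t(h)$ by the minimum of $\Lambda$ and the bids for type $t$ at all prefixes of $h$, including $h$ itself. The new rule is decreasing, and payments do not rise. To check \eqref{eq:bids}, consider first the types whose new bid is below $\Lambda$. Place their copies in $o$ at prefixes attaining the minimum, and apply \eqref{eq:system}. Each remaining copy in $o$ adds $\Lambda$ to the left side and at most $\Lambda$ to the right side.
\end{proof}

\begin{lemma}
\label{lem:dp}
For a fixed polynomial-time computable $f$, a decreasing rule satisfying \eqref{eq:bids} with right side $(\kappa(f)-\epsilon)f(o)-4\delta$ can be computed in time polynomial in $m$, $N$, $1/\delta$ and $1/\epsilon$.
\end{lemma}

\begin{proof}
Rounding the bids of Lemma~\ref{lem:bids} down to multiples of $\delta/m$ keeps the rule decreasing and costs at most $\delta$. Truncating the Poisson series gives an approximation $\tilde F$ within $\delta$ of $F$ at all points $x(h)$.

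Fix $\gamma\in[0,1]$. For a count vector $k\in\ZZ_+^d$ with $|k|\le mN$ and a vector $\pi$ of grid bids in $[0,\Lambda]^d$, define
$$S(k,\pi)=\min\Big\{\tilde F(\eta k)+\min_{|o|\le m}\big(o\cdot\pi-\gamma f(o)\big),\ \ \min_t\Big(-\eta\pi_t+\max_{\pi'\le\pi}S(k+e_t,\pi')\Big)\Big\},$$
omitting the second term when $|k|=mN$. By backward induction, $\max_\pi S(0,\pi)$ is the maximum, over decreasing grid rules, of
$$\min_{h,o}\big[\tilde F(x(h))-\pay(h)+o\cdot b(h)-\gamma f(o)\big].$$
The maximizing choices describe an optimal rule, and the table has polynomial size because $d$ is fixed. The value is at least $-3\delta$ whenever $\gamma\le\kappa(f)$. Use the largest multiple $\gamma$ of $\epsilon$ in $[0,1]$ for which it is at least $-3\delta$.
\end{proof}

\subsection{The auction}

Let $f_{\min}$ be the smallest value $f_u(e_t)$ in the instance, and set $\delta=\epsilon f_{\min}/(4|U|)$. Choose $N$ so that Lemma~\ref{lem:bids} applies to every $f_u$. Give element $u$ a rule $b^u$ as in Lemma~\ref{lem:dp}, or as in Lemma~\ref{lem:bids} if running time is not a concern.

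\paragraph{Algorithm:}
Each element $u$ keeps a history $h^u$, initially empty. When item $j$ arrives, repeat the following $N$ times. Agent $i$ bids $\sum_{u\in U_i}c_u\,a_{uj}\cdot b^u(h^u)$. A highest bidder wins a piece, and each of her elements with $a_{uj}=e_t$ appends $t$ to its history. Afterwards, give the item to a random agent, with probabilities proportional to the numbers of pieces won.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The histories do not depend on the random choices. Element $u$ receives a sum of independent vectors in $\cE$ with total mean $x(h^u)$, where $h^u$ now denotes its final history. By Lemma~\ref{lem:poisson}, the expected welfare is at least $\sum_uc_uF_u(x(h^u))$.

Let $p_j$ be $\eta$ times the sum of the winning bids for item $j$. Then $\sum_jp_j=\sum_uc_u\pay(h^u)$. Since bids only decrease, $p_j\ge\sum_{u\in U_i}c_u\,a_{uj}\cdot b^u(h^u)$ for every agent $i$. An optimal LP solution therefore satisfies
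\begin{equation}
\label{eq:prices}
\sum_{u,o}c_uz_{uo}\;o\cdot b^u(h^u)\le\sum_{i,j}y_{ij}p_j\le\sum_uc_u\pay(h^u).
\end{equation}
Elements with $a_{uj}=0$ for all $j$ contribute nothing to any of these sums, and we discard them. Each remaining element has $c_uf_{\min}\le OPT\le LP$. Multiply the inequality of Lemma~\ref{lem:dp} by $c_uz_{uo}$, sum over $u$ and $o$, and use \eqref{eq:prices}:
$$\sum_uc_uF_u(x(h^u))\ge(\kappa(\cF)-\epsilon)LP-4\delta\sum_uc_u\ge(\kappa(\cF)-2\epsilon)LP.$$
For a fixed finite family, $N$ and $1/\delta$ are polynomial in $m$, $|U|$ and $1/\epsilon$. Rescaling $\epsilon$ gives the theorem.
\end{proof}

\section{Evaluating the decoupling constant}
\label{sec:eval}

For one type, a worst scenario can be taken to deliver all of $Y$ at a single exponentially distributed time. The resulting formula is a counterpart, for indivisible items, of the ratio of Devanur and Jain \cite{DJ12}.

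\begin{theorem}
\label{thm:one}
If $d=1$, then
$$\kappa(f)=\inf_{o}\frac{\int_0^\infty e^{-s}F\big(\int_0^so\big)\,ds}{\int_0^\infty e^{-s}f(o(s))\,ds},$$
where $o:[0,\infty)\to\ZZ_+$ ranges over nonzero right-continuous step functions with finitely many steps.
\end{theorem}

\begin{theorem}
\label{thm:multi}
Let $\ell\ge1$ be an integer, let $\beta\in(0,1]^d$ have $\max_t\beta_t=1$, and let $f(a)=\min\{\beta\cdot a,\ell\}$. Then $\kappa(f)=1-(1+1/\ell)^{-\ell}$.
\end{theorem}

This number runs from $1/2$ at $\ell=1$ to $1-1/e$ as $\ell\to\infty$. It is also the optimal \emph{deterministic} ratio for $\ell$-matching \cite{KP00}. So once sums are allowed, randomized algorithms do no better than deterministic ones do on a single term.

\begin{theorem}
\label{thm:half}
Every base function has $\kappa(f)\ge1/2$. If $f$ is bounded, equality holds if and only if $f(2e_t)=f(e_t)>0$ for some type $t$.
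\end{theorem}

The condition says that $f(ke_t)$ is a positive multiple of $\min\{k,1\}$. For finite families of bounded functions, the example of \cite{KPV13} is thus the only reason why $1/2$ can be optimal.

\subsection{One type}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\gamma$ denote the infimum in the statement. Fix $o$, a step size $h>0$, and an exponential random variable $\theta$ of mean $1$. Let $Y_r=o((r-1)h)$ if $\theta\in[(r-1)h,rh)$, and $Y_r=0$ otherwise. Let $\cH_r$ reveal which earlier interval, if any, contains $\theta$. Then $q_r=(1-e^{-h})\,o((r-1)h)$ if $\theta\ge(r-1)h$, and $q_r=0$ otherwise. As $h\to0$ and $Th\to\infty$, we have $X\to\int_0^\theta o$ and $Y\to o(\theta)$ almost surely. Dominated convergence gives $\kappa(f)\le\gamma$.

For the converse, allow $o=0$ as well, and define
$$V(x)=\inf_o\int_0^\infty e^{-s}\Big[F\Big(x+\int_0^so\Big)-\gamma f(o(s))\Big]ds.$$
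Then $V(0)=0$. As an infimum of concave, nondecreasing, $\Lambda$-Lipschitz functions, $V$ has the same three properties. Using a constant value $k\in\ZZ_+$ on $[0,h)$ gives
$$V(x)\le\int_0^he^{-s}[F(x+ks)-\gamma f(k)]\,ds+e^{-h}V(x+kh).$$
Letting $h\to0$, and writing $V'$ for the right derivative, we get $F(x)-V(x)+kV'(x)\ge\gamma f(k)$.

In any scenario, $X_r=q_1+\cdots+q_r$ is $\cH_r$-measurable. By concavity,
$$\E[YV'(X)]\le\sum_r\E[Y_rV'(X_r)]=\sum_r\E[q_rV'(X_r)]\le\E V(X).$$
Taking $x=X$ and $k=Y$ above gives $\E F(X)\ge\gamma\E f(Y)$.
\end{proof}

\subsection{Multi-coverage and budgets}

It is convenient to place a scenario in continuous time. Given its outcome, let $A(s)\in\ZZ_+^d$ be a Poisson process with intensity $q_r$ on $[r-1,r)$. Put $A=A(T)$, so that $\E f(A)=\E F(X)$. Split each $Y_r$ into unit vectors, and give each an independent uniform time in $[r-1,r)$. We call the resulting pairs $(t,s)$ of a type and a time the \emph{planted points}. For every bounded function $\psi$,
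\begin{equation}
\label{eq:tangent}
\E\sum_{{\rm planted}\ (t,s)}\psi(t,A(s))=\E\sum_{{\rm jumps}\ (t,s)\ {\rm of}\ A}\psi(t,A(s-)).
\end{equation}
Indeed, for $s<r$ the conditional law of $A(s)$ is $\cH_r$-measurable. Hence both sides equal $\sum_{r,t}\int_{r-1}^r\E[q_{r,t}\,\psi(t,A(s))]\,ds$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Put $\gamma=1-(1+1/\ell)^{-\ell}$, and first consider $\phi(a)=\min\{a,\ell\}$, with Poisson extension $\Phi$. Take $o\equiv\ell$ in Theorem~\ref{thm:one}. A Poisson variable whose mean is $\ell$ times a standard exponential is at least $k$ with probability $(\ell/(\ell+1))^k$. So $\kappa(\phi)\le\frac1\ell\sum_{k=1}^\ell(\ell/(\ell+1))^k=\gamma$.

For the lower bound, use the potential familiar from $\ell$-matching: $V(0)=0$ and
$$\Delta V(a)=\max\{0,\,1-(1-\gamma)(1+1/\ell)^a\}.$$
The increments decrease from $\gamma$ at $a=0$ to $0$ at $a=\ell$. Summing them gives $\phi(a)-V(a)=\ell(\gamma-\Delta V(a))$ for all $a$. It follows that $\phi(a)-V(a)+k\Delta V(a)\ge\gamma\phi(k)$ for all $k\ge0$. By \eqref{eq:tangent} with $\psi=\Delta V$, we have $\E[Y\Delta V(A)]\le\E V(A)$. Hence $\E\phi(A)\ge\gamma\E\phi(Y)$, and $\kappa(\phi)=\gamma$.

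Now consider $f$. Restricting to a type with $\beta_t=1$ shows that $\kappa(f)\le\gamma$. Keeping each type-$t$ point of $\Poi(x)$ with probability $\beta_t$ and applying Jensen's inequality shows that $F(x)\ge\Phi(\beta\cdot x)$. Given a scenario for $f$, select at most one step, choosing $r$ with probability $\beta\cdot Y_r/\max\{\beta\cdot Y,\ell\}$. Set $Y'_r=\ell$ at that step and $Y'_r=0$ elsewhere. With the same filtration, this one-type scenario has $X'\le\beta\cdot X$ and $\E\phi(Y')=\E f(Y)$. So $\E F(X)\ge\E\Phi(X')\ge\gamma\E f(Y)$.
\end{proof}

\subsection{When $1/2$ is optimal}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Fix a scenario, and define the slack
$$J=f(A)+\sum_{{\rm planted}\ (t,s)}\Delta_tf(A(s))-f(Y).$$
Diminishing returns give $J\ge f(A+Y)-f(Y)\ge0$, and \eqref{eq:tangent} gives $\E J=2\E f(A)-\E f(Y)$. Thus $\kappa(f)\ge1/2$. If $f(2e_t)=f(e_t)>0$, equality follows by restricting to type $t$ and using Theorem~\ref{thm:multi} with $\ell=1$.

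Otherwise, delete the types with $f(e_t)=0$. Then there are constants $c_0>0$ and $C$ with $\Delta_tf(e_t)\ge c_0$ for all $t$, and $f\le C$. Let $k$ be the number of planted points $(t,s)$ with $A(s)=e_t$. They all have the same type $t$, that of the first jump. If $k\ge1$, then $A\ge e_t$, and applying diminishing returns to the other planted points gives
$$J\ge k\Delta_tf(e_t)+f(A+Y-ke_t)-f(Y)\ge k\Delta_tf(e_t)-\big(f(ke_t)-f(e_t)\big).$$
The last expression is at least $c_0$, and also at least $kc_0-C$. A convex combination of these two bounds gives $J\ge ck$, where $c=c_0^2/(c_0+C)$. This also holds when $k=0$.

By \eqref{eq:tangent}, $\E k$ is the probability that $A$ has at least two jumps and the first two have the same type. Condition on the outcome of the scenario, and let $\zeta=\min\{|X|,1\}$. Stop the process when its accumulated intensity $y$ has $|y|=\zeta$. The probability of exactly two jumps so far, both of one type, is $e^{-\zeta}\sum_ty_t^2/2\ge\zeta^2/(2ed)$. The conditional probability of $|A|\ge2$ is at most $\zeta^2$. Therefore
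\begin{equation}
\label{eq:slack}
2\E f(A)-\E f(Y)\ge\frac{c}{2ed}\Pr[|A|\ge2].
\end{equation}

On the other hand, $f(Y)$ is at most the sum of $f(e_t)$ over the planted points with $A(s)=0$, plus $C$ if there is any other planted point. By \eqref{eq:tangent}, that sum has expectation at most $\E f(A)$. Another planted point can exist only if $|A|\ge2$ or some planted point has $|A(s)|=1$. By \eqref{eq:tangent} again, the expected number of the latter is $\Pr[|A|\ge2]$. Hence
$$\E f(Y)-\E f(A)\le2C\Pr[|A|\ge2].$$
Combining this with \eqref{eq:slack}, and putting $c'=c/(4edC)$, we get $\kappa(f)\ge(1+c')/(2+c')>1/2$.
\end{proof}

\section{Online constraint satisfaction}
\label{sec:csp}

The hardness proof used diminishing returns because an agent can receive several items from one node, or none. If exactly one choice is made at each node, no assumption on the objective is needed.

\paragraph{The model.}
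Fix a finite alphabet $\Sigma$ and a nonzero payoff $P:\Sigma^k\to\RR_+$ with rational values. Variables arrive online, each with its own finite domain. A constraint $u$ consists of variables $j_1<\cdots<j_k$, listed in arrival order, and maps $g_{u,r}$ from the domain of $j_r$ to $\Sigma$. Under an assignment $z$ it pays $P(g_{u,1}(z_{j_1}),\ldots,g_{u,k}(z_{j_k}))$. When a variable arrives, the algorithm learns its domain, the constraints containing it, and its maps in those constraints. It must then assign the variable a value. The number $n$ of constraints is known, and the objective is the total payoff.

Let $\hat P$ be the multilinear extension of $P$ to $k$-tuples of distributions on $\Sigma$. A scenario now has $k$ steps and symbols $Y_r\in\Sigma$, and $q_r$ is the conditional distribution of $Y_r$ given $\cH_r$. Define
$$\kappa(P)=\inf\frac{\E\hat P(q_1,\ldots,q_k)}{\E P(Y_1,\ldots,Y_k)}.$$

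\begin{theorem}
\label{thm:csp}
For every $P$ and $\epsilon>0$, no randomized online algorithm is $(\kappa(P)+\epsilon)$-competitive, and some polynomial-time online algorithm is $(\kappa(P)-\epsilon)$-competitive.
\end{theorem}

The hard instances use large domains, so the theorem does not determine the ratio when the domain is fixed, for instance to be Boolean. The algorithm uses the hedging idea from calibrated forecasting \cite{FH21}.

\begin{proof}
\emph{Hardness.} Take a nearly worst scenario. Conditioning on a suitable atom of $\cH_1$ does not increase its ratio, so assume that $\cH_1$ is trivial. Make the scenario uniform by the perturbation in Lemma~\ref{lem:sparse}.

Use the labeled tree of Section~\ref{sec:hard} with $H=k$. Each node at levels $1,\ldots,k$ is a variable with domain $G$, and variables arrive by level. Each leaf $u$ is a constraint on its ancestors $v_1,\ldots,v_k$, with
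$$g_{u,r}(z)=Y_r\big(\sigma_u+(z-\sigma_{v_r})^{\ge r}\big).$$
The assignment $z_v=\sigma_v$ earns $\E P(Y_1,\ldots,Y_k)$ per constraint in expectation. For a deterministic online algorithm, Claim~\ref{cl:mix} applies with $i=0$ and $Z_v=\{z_v\}$. Under $\Pi\nu$ the offsets are independent and uniform. Given $\sigma_u$, the symbols are then independent with distributions $q_r(\sigma_u)$. So the algorithm earns $\E\hat P(q_1,\ldots,q_k)+o(1)$ per constraint as $D\to\infty$. Averaging gives the bound for randomized algorithms.

\emph{Algorithm.} Let $L=\max P$. Let $\cQ$ be the set of distributions on $\Sigma$ whose probabilities are multiples of $\eta=1/N$. We claim that there are vectors $b(q_1,\ldots,q_r)\in[-L,L]^\Sigma$ such that, for all $q\in\cQ^k$ and $y\in\Sigma^k$,
\begin{equation}
\label{eq:csp}
\hat P(q)+\sum_{r=1}^kb(q_1,\ldots,q_r)\cdot(e_{y_r}-q_r)\ge\kappa(P)P(y).
\end{equation}
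By the minimax theorem, it suffices to satisfy \eqref{eq:csp} on average under any given distribution of $(q,y)$. Let $\bar q_r$ be the law of $y_r$ given $q_1,\ldots,q_r$, and take $b(q_1,\ldots,q_r)=L\,{\rm sign}(\bar q_r-q_r)$. The average of the left side is
$$\E\Big[\hat P(q)+L\sum_r|\bar q_r-q_r|\Big]\ge\E\hat P(\bar q)\ge\kappa(P)\E P(y),$$
as required. Such vectors can be found by an LP of size polynomial in $N$, in which the coefficient of $P(y)$ is a variable to be maximized.

Each constraint stores one member of $\cQ$ for each of its variables that has arrived. Suppose that variable $j$ arrives and lies in $n_j$ constraints. For a distribution $x$ on its domain and such a constraint $u$, let $q^u(x)\in\cQ$ be within $|\Sigma|\eta$ of the image of $x$ under the relevant map $g_{u,r}$. Give each value $z$ the score
$$\varphi_z(x)=\sum_{u\ni j}b\big(\mbox{list stored by }u,\ q^u(x)\big)_{g_{u,r}(z)}.$$
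Run the multiplicative weights algorithm \cite{FS97} on the domain, with reward vector $\varphi(x)$ whenever it plays $x$. After polynomially many rounds, its regret bound says that the distribution $x_j$ played in a uniformly random round satisfies
$$\E[\varphi_z(x_j)-x_j\cdot\varphi(x_j)]\le\eta Ln_j\qquad\mbox{for every }z.$$
Choose $x_j$ in this way, append $q^u(x_j)$ to the list of each $u\ni j$, and draw the value of $j$ from $x_j$.

Sum \eqref{eq:csp} over the constraints, with $y$ given by a fixed optimal assignment $z^*$. Up to $O(\eta n)$, the terms involving $b$ total $\sum_j[\varphi_{z^*_j}(x_j)-x_j\cdot\varphi(x_j)]$, whose expectation is at most $O(\eta n)$. The distributions $x_j$ do not depend on the values drawn. Given all of them, the values are therefore independent, and each constraint has expected payoff $\hat P(q)$ up to $O(\eta)$. So the algorithm earns at least $\kappa(P)\,OPT-O(\eta n)$. If $OPT$ is nonzero, it is at least the smallest positive value of $P$. Taking $\eta$ to be a small enough multiple of $\epsilon/n$ finishes the proof.
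\end{proof}

\end{document}
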